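# Geodesic Kernels on Singular Spaces: Finding the Probability of Positive Definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for point clouds, unlabelled graphs and trees often use an exponential function of the geodesic distance, although the resulting matrix may be indefinite. Feragen and Hauberg posed the problem of finding the probability that it is positive definite on a random sample. This paper solves the problem asymptotically on polyhedral spaces with non-isolated singularities, which include the three spaces above. The number of negative eigenvalues has a Poisson limit at a bandwidth determined by the tangent cones. For the Gaussian kernel on a $d$-dimensional space with an $s$-dimensional singular set, that bandwidth is $n^{-4/(4d-s)}$, far below the spacing of the data. We also show that ridge regression is inconsistent for every bandwidth and every ridge that makes the matrix positive definite, whereas discarding the negative eigenvalues restores consistency.

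## 1. Introduction

Many kinds of data come with a natural distance but no linear structure. Point clouds are compared by the Wasserstein distance, unlabelled graphs by the best alignment of their nodes (Jain and Obermayer, 2009), and phylogenetic trees by the distance of Billera et al. (2001). Each of these is the length $\rho$ of a shortest path in a suitable space. Given observations $X_1,\ldots,X_n$, a simple way to apply a kernel method is to form the matrix

$$K_\sigma=\Big(\exp\big\{-(\rho(X_i,X_j)/\sigma)^q\big\}\Big)_{i,j=1}^n, \tag{1}$$

where $\sigma$ is the bandwidth and $q=2$ gives the Gaussian kernel. The matrix must be positive semidefinite if it is to serve as a covariance matrix or to define a convex training problem.

Several results show that this property cannot be taken for granted. The Gaussian kernel is positive definite at all bandwidths only on flat spaces (Feragen et al., 2015; Jayasumana et al., 2015). It fails at every bandwidth on the circle (Da Costa et al., 2023a), on closed manifolds that are not simply connected (Li, 2023), and on compact symmetric spaces (Da Costa et al., 2023b). For quotients by a finite group, Mixon and Qaddura (2022) characterized when the related max filter kernel is positive definite. Such kernels are nevertheless used in practice (DeCoste and Schölkopf, 2002; De Plaen et al., 2020). The usual remedies are to reduce the bandwidth, to add a multiple of the identity, or to set the negative eigenvalues to zero; see Chen et al. (2009) for the last two.

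The negative results concern all finite subsets of the space, while a learner sees only one. In an open problem presented at COLT, Feragen and Hauberg (2016) gave evidence that (1) is positive definite with high probability over large intervals of bandwidths that retain predictive power. They asked how this probability depends on the geometry of the space and the spread of the sample. The matrix is clearly positive definite once $\sigma$ is small enough to make it diagonally dominant. We know of no published result that locates the transition or gives the probability there.

We determine both on polyhedral spaces with non-isolated singularities, for every exponent $q$. The transition is caused by small clusters of observations near the singular set. Counting clusters is a classical subject (Silverman and Brown, 1978; Penrose, 2003), but counting alone does not show that the matrix is positive definite when these clusters are absent. Nearly coincident observations make the matrix ill-conditioned, so even remote points could change the sign of an eigenvalue. Our proof compares a lower bound for the small eigenvalues with the influence of remote points. We then show that, for ridge regression on these spaces, the first two remedies above fail and the third succeeds.

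Section 2 states the main theorem on negative eigenvalues. Section 3 makes it explicit for the Gaussian kernel on point clouds, graphs and trees. Section 4 compares the remedies in regression. All proofs are collected in the Appendix.

## 2. Negative Eigenvalues of the Kernel Matrix

In what follows, $M$ is a *polyhedral space* of dimension $d\ge1$. By this we mean a finite connected complex of Euclidean simplices, glued by isometries of faces, in which every simplex is a face of a $d$-dimensional one. The distance $\rho$ is the length of a shortest path. The observations $X_i$ are independent and have a continuous positive density $p$ with respect to $d$-dimensional volume. The exponent $q>0$ is fixed. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\sigma$. We call a kernel matrix *indefinite* if it has a negative eigenvalue.

Two classical facts are needed to state the result. The first is the theorem of Schoenberg (1938), by which the following properties of a metric space are equivalent:

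- the kernel $\exp(-a\rho^q)$ is positive semidefinite for every $a>0$;
- $\sum_{i,j}a_ia_j\rho(x_i,x_j)^q\le0$ for all finite sets of points whenever $\sum_ia_i=0$;
- $\rho^{q/2}$ is realized as the distance on a subset of a Hilbert space.

The second describes $M$ locally (Bridson and Haefliger, 1999, Theorem I.7.16). A *cell* $F$ is the relative interior of a simplex, and $s_F$ is its dimension. Gluing the tangent cones of the simplices that contain $F$ gives the tangent cone

$$T_F=\mathbb R^{s_F}\times N_F,$$

where $N_F$ is a cone of dimension $d-s_F$. The cone $T_F$ is invariant under dilations and under translations along $\mathbb R^{s_F}$. We write $\rho$ for its distance as well.

For $x\in F$, let $\ell(x)$ be the Euclidean distance from $x$ to the boundary of $F$, with $\ell(x)=1$ at a vertex. There is $c_0>0$ such that the open ball $B_x$ of radius $c_0\ell(x)$ about $x$ meets only cells that have $F$ as a face, and is isometric to the ball of the same radius about the origin of $T_F$. In each simplex this isometry is $z\mapsto z-x$, so it preserves volume.

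For a tuple $y=(y_1,\ldots,y_j)$ in $T_F$, let $\Gamma(y)$ be the matrix with entries $\exp\{-\rho(y_i,y_l)^q\}$. Define

$$m_F=\min\{j:\ \Gamma(y)\text{ is indefinite for some }y\in T_F^{\,j}\}\in\{3,4,\ldots,\infty\}.$$

We assume from now on that

$$m_F<\infty\quad\text{for at least one cell }F, \tag{2}$$

and we put

$$\theta=\max\{s_F/m_F:\ m_F<\infty\}.$$

When $\theta>0$, the cells that attain this maximum are called *critical*. For a critical cell, give $\Omega_F=(\{0\}\times N_F)\times T_F^{\,m_F-1}$ the product volume $\omega$. If $s_F=d$, then $N_F$ is a point of unit mass. Define

$$V_F=\omega\{y\in\Omega_F:\ \Gamma(y)\text{ is indefinite}\},\qquad 
\Lambda(u)=\sum_{F\text{ critical}}\frac{V_F\,u^{m_F}}{m_F!}\int_Fp(x)^{m_F}\,dx .$$

The expected number of $j$-point clusters of width $\sigma$ along $F$ is of order $\sigma^{-s_F}(n\sigma^d)^j$. Taking $j=m_F$ points to $n\sigma^{d-\theta}$ as the governing quantity, and the main theorem confirms this.

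**Theorem 1.** *Assume (2), and let $\sigma_n$ be a sequence of bandwidths.*

*(a) If $n\sigma_n^{d-\theta}\to\infty$, then with probability tending to one, $K_\sigma$ is indefinite for all $\sigma\ge\sigma_n$.*

*(b) If $\theta>0$ and $n\sigma_n^{d-\theta}\to0$, then with probability tending to one, $K_\sigma$ is positive definite for all $\sigma\le\sigma_n$. If $\theta=0$, the same holds provided that $n\sigma_n^{d-\epsilon}\to0$ for some $\epsilon\in(0,d)$.*

*(c) If $\theta>0$ and $n\sigma_n^{d-\theta}\to u\in(0,\infty)$, then $0<\Lambda(u)<\infty$, and the number of negative eigenvalues of $K_{\sigma_n}$ converges in distribution to the Poisson law with mean $\Lambda(u)$. Moreover,*

$$P(K_{\sigma_n}\text{ is positive definite})\to\exp\{-\Lambda(u)\}.$$

The theorem separates the roles of the geometry and the sampling distribution. The geometry determines $\theta$ and the volumes $V_F$. The distribution enters only through the integrals of $p^{m_F}$ over the critical cells. When $\theta>0$, the threshold $n^{-1/(d-\theta)}$ is smaller than the typical spacing $n^{-1/d}$ by a power of $n$. A new observation is then almost orthogonal to the whole sample.

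**Corollary 1.** *Suppose that $\theta>0$ and $\liminf_nP(K_{\sigma_n}\text{ is positive semidefinite})>0$. Let $X_0$ be a further independent observation. Then for some $c>0$,*

$$P\Big(\max_{1\le i\le n}\exp\{-(\rho(X_0,X_i)/\sigma_n)^q\}\le\exp(-n^c)\Big)\to1 .$$

## 3. The Gaussian Kernel on Point Clouds, Graphs and Trees

### 3.1. A Four-Point Law

Call a cell *singular* if $T_F$ does not embed isometrically in a Hilbert space, and let $s$ be the largest dimension of a singular cell. For the Gaussian kernel, the threshold depends only on $d$ and $s$.

**Theorem 2.** *Let $q=2$. Then $m_F=4$ if $F$ is singular, and $m_F=\infty$ otherwise. Consequently, if $s\ge1$ and $n^4\sigma_n^{4d-s}\to t\in[0,\infty]$, then*

$$P(K_{\sigma_n}\text{ is positive definite})\to e^{-At},\qquad 
A=\frac1{24}\sum_{F\text{ singular},\ s_F=s}V_F\int_Fp^4\in(0,\infty).$$

The first assertion is a form of the four-point criterion for Euclidean distances, which goes back to Wilson (1932). We include its short proof.

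### 3.2. Examples

Let $G$ be a nontrivial finite group of orthogonal maps of $\mathbb R^d$, and let $Q$ be a $G$-invariant convex polytope with nonempty interior. The orbit space $Q/G$ has the distance $\min_{g\in G}\|x-gy\|$. A sufficiently fine barycentric subdivision of $Q$ makes it a polyhedral space.

**Theorem 3.** *If $G$ contains no reflection, then $Q/G$ has singular cells, and $s$ is the largest dimension of the fixed subspace of an element $g\ne1$.*

Consider first uniform measures on $k\ge2$ points of $[0,1]^b$, $b\ge2$, under the 2-Wasserstein distance. Up to a scale factor, this is the quotient of $[0,1]^{kb}$ by permutations of the points. A permutation with $j$ cycles fixes a subspace of dimension $jb$. Hence there are no reflections, and $s=(k-1)b$.

Consider next undirected graphs on $k\ge4$ unlabelled nodes, with edge weights $w_{ij}\in[0,1]$. Here $d=k(k-1)/2$. If a permutation $g$ sends $i$ to $j\ne i$, its fixed points satisfy the $k-2$ equations $w_{il}=w_{j,g(l)}$, $l\notin\{i,j\}$. These are independent, because no weight on the left involves node $j$. A transposition imposes no other condition, so $s=d-k+2$.

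Finally, consider the space of rooted trees with $k\ge4$ leaves (Billera et al., 2001), with interior edge lengths at most one. Truncating the lengths at one is a 1-Lipschitz retraction, so this restriction does not change distances. The space is a union of cubes of dimension $d=k-2$, three of which meet wherever exactly one edge length vanishes. There $N_F$ consists of three half-lines with a common endpoint. That endpoint is the midpoint of every pair among three distinct points, which is impossible in a Hilbert space. Thus $s=d-1$.

**Table 1.** Thresholds for positive definiteness of the Gaussian kernel matrix.

| Data | $d$ | $s$ | Threshold for $\sigma$ |
|---|---|---|---|
| Clouds of $k$ points in $[0,1]^b$ | $kb$ | $(k-1)b$ | $n^{-4/\{(3k+1)b\}}$ |
| Weighted graphs on $k$ unlabelled nodes | $k(k-1)/2$ | $d-k+2$ | $n^{-4/(3d+k-2)}$ |
| Rooted trees with $k$ leaves | $k-2$ | $k-3$ | $n^{-4/(3k-5)}$ |

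Networks with a branching vertex and triangulated surfaces with a cone point have $s=0$. For these, Theorem 1 gives the threshold $n^{-1/d+o(1)}$.

### 3.3. Other Exponents

If $q>2$, three equally spaced points on a line violate Schoenberg's criterion. Then $\theta=d/3$ on every polyhedral space, and the threshold is $n^{-3/(2d)}$.

Lowering $q$ does not remove the difficulty for large point clouds. Andoni et al. (2018) proved that the square root of any finite metric embeds in the 2-Wasserstein space over $\mathbb R^3$ with distortion arbitrarily close to one. Apply this to the complete bipartite graph with $j$ nodes on each side, weighted by $a_i=\pm1$ according to the side. Schoenberg's sum is $2j(j-1)2^{q/2}-2j^2$, which is positive for large $j$. It stays positive after the embedding and after approximation by uniform measures on $k$ points. All such measures belong to the tangent cone along the $b$-dimensional set where the $k$ points coincide. Therefore $\theta>0$ for every $q>0$ and $b\ge3$, once $k$ is sufficiently large.

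## 4. Shifting versus Clipping the Spectrum

Corollary 1 rules out reducing the bandwidth as a useful remedy when $\theta>0$. We now examine the other two remedies in the model

$$Y_i=f(X_i)+\varepsilon_i,$$

where $f$ is bounded and measurable. The errors are independent of each other and of the design, with mean zero and variance $v>0$. Write $\mathbf f=(f(X_1),\ldots,f(X_n))'$ and define $\mathbf Y$ similarly. A symmetric smoothing matrix $S$ that depends on the design has the in-sample risk

$$R_n(S)=\frac1nE\big(\|S\mathbf Y-\mathbf f\|^2\mid X_1,\ldots,X_n\big)=\frac1n\|(I-S)\mathbf f\|^2+\frac vn\operatorname{tr}S^2 .$$

Kernel ridge regression uses $S_{\sigma,\tau}=K_\sigma(K_\sigma+\tau I)^{-1}$, as does the Gaussian process formula with a nugget $\tau$. Since a ridge is added in any case, one may hope that it absorbs the negative eigenvalues at no cost. The next theorem shows otherwise, even when the singular set is a single point.

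**Theorem 4.** *Assume (2), and let $f$ not be almost everywhere constant. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all large $n$, with probability at least $1-\epsilon$,*

$$\inf\big\{R_n(S_{\sigma,\tau}):\ \sigma>0,\ \tau\ge0,\ K_\sigma+\tau I\text{ is positive definite}\big\}\ge c_\epsilon .$$

The reason is that for $n^{-1/d}\ll\sigma\le1$ there is a negative eigenvalue of order $n\sigma^d$, which is also the order of a row sum of $K_\sigma$. A ridge of this size shrinks the fit by a constant factor.

Clipping behaves differently. Let $K_\sigma^+$ be obtained from $K_\sigma$ by replacing its negative eigenvalues with zero, and put $S^+_{\sigma,\tau}=K_\sigma^+(K_\sigma^++\tau I)^{-1}$.

**Theorem 5.** *Suppose that $\sigma_n\to0$, $\tau_n/(n\sigma_n^d)\to0$ and $\tau_n^2/(n\sigma_n^d)\to\infty$, where $\tau_n>0$. Then $R_n(S^+_{\sigma_n,\tau_n})\to0$ in probability for every bounded measurable $f$.*

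The conditions hold, for example, if $\sigma_n\to0$, $n\sigma_n^d\to\infty$ and $\tau_n=(n\sigma_n^d)^{3/4}$.

## 5. Concluding Remarks

We have found the limiting probability that a geodesic exponential kernel matrix is positive definite on any polyhedral space with $\theta>0$. On the spaces of point clouds, graphs and trees, the Gaussian kernel matrix is likely to be positive definite only at bandwidths too small to average over neighbouring observations. Under condition (2), no ridge makes the matrix positive definite and leaves ridge regression consistent, while clipping does give a consistent estimator.

These conclusions are asymptotic in $n$ for a fixed space. They are compatible with the favourable behaviour that Feragen and Hauberg (2016) observed on particular data sets. Our theorems do not cover curved manifolds, or polyhedral spaces on which (2) fails. When $\theta=0$ we obtain the exponent of the threshold but no limit law. For $q<2$ the answer is expressed through the integers $m_F$, and it would be useful to compute them for the spaces in Table 1.

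## 6. Appendix

Barycentric coordinates are Lipschitz on $M$ and bi-Lipschitz on each simplex. Hence a ball of radius $r$ has volume at most $Cr^d$ in $M$, and by dilation in every $T_F$. We use this bound without further mention. Four lemmas precede the proof of Theorem 1.

**Lemma 1.** *There are $C_1,r_0>0$ with the following property. For every set $E\subset M$ of diameter at most $r\le r_0$, there is a point $x$ such that $E\subset B_x$ and every point of $E$ is within $C_1r$ of $x$.*

If $F$ is the cell of $x$, we say that $E$ is *carried* by $F$ at $x$. It is then isometric to a subset of $T_F$.

**Proof of Lemma 1.** Start with any $x\in E$ and $R=r$, so that $E$ lies within $R$ of $x$. If $R<c_0\ell(x)$, stop. Otherwise, provided that $R<c_0$, the point $x$ is not a vertex. Move it to a nearest boundary point of its cell, at distance at most $R/c_0$, and replace $R$ by $(1+1/c_0)R$. Each move lowers the dimension of the cell. The lemma follows with $C_1=(1+1/c_0)^d$ and $r_0<c_0/C_1$. ∎

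For a tuple $y$, let $\delta(y)$ be the minimum of 1 and the pairwise distances of its points.

**Lemma 2.** *If $j<m_F$ and $y\in T_F^{\,j}$, then $\lambda_{\min}(\Gamma(y))\ge c\,\delta(y)^{q(j-1)}$, where $c$ depends only on $j$.*

**Proof of Lemma 2.** We may assume that $j\ge2$ and that the points are distinct. By dilation invariance and the definition of $m_F$, the matrix with entries $g_{il}=\exp\{-\rho(y_i,y_l)^q/(j-1)\}$ is positive semidefinite. It is therefore the Gram matrix of unit vectors $e_1,\ldots,e_j$, and $\Gamma(y)$ is the Gram matrix of the tensors $e_i^{\otimes(j-1)}$.

For $l\ne i$, the unit vector $w_{il}=(e_i-g_{il}e_l)/(1-g_{il}^2)^{1/2}$ is orthogonal to $e_l$. Its inner product with $e_i$ is $(1-g_{il}^2)^{1/2}$. Pairing $\sum_la_le_l^{\otimes(j-1)}$ with the unit tensor $\bigotimes_{l\ne i}w_{il}$ gives

$$a'\Gamma(y)a\ge a_i^2\prod_{l\ne i}(1-g_{il}^2)\ge c\,a_i^2\,\delta(y)^{q(j-1)} .$$

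Averaging over $i$ completes the proof. ∎

The next lemma controls tuples that are widely spread or far from a critical cell. For $y\in\Omega_F$, let $|y|$ be the largest distance of its points from the origin.

**Lemma 3.** *Let $\theta>0$, let $F$ be critical, and write $m=m_F$. There are $c_1,c_2>0$ such that*

$$\lambda_{\min}(\Gamma(y))\ge c_1\delta(y)^{q(m-1)}-m\exp(-c_2|y|^q),\qquad y\in\Omega_F. \tag{3}$$

*The set*

$$W_F=\big\{y\in\Omega_F:\ c_1\delta(y)^{q(m-1)}\le2m\exp(-c_2|y|^q)\big\}$$

*has finite measure. Moreover, $0<V_F<\infty$ and $\omega\{y:\det\Gamma(y)=0\}=0$.*

**Proof of Lemma 3.** Fix $x_0\in F$ and put $R=c_0\ell(x_0)/2$. Choose $\gamma>0$ with $C_1\gamma<1/2$ and $\gamma R\le r_0$. We may assume that $|y|>0$.

Suppose first that the diameter of $y$ is at least $\gamma|y|$. Its points then split into two nonempty groups at mutual distance at least $\gamma|y|/m$. Lemma 2 applies to each group. The part of $\Gamma(y)$ that joins the groups has norm at most $m\exp\{-(\gamma|y|/m)^q\}$, and (3) follows.

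Suppose next that the diameter is less than $\gamma|y|$. Dilate $y$ so that $|y|=R$, and regard it as a subset of $B_{x_0}$. Its first point lies in $\{0\}\times N_F$ and is at distance more than $R/2$ from the origin, hence from $\mathbb R^{s_F}\times\{0\}$. By Lemma 1, the tuple is carried by a cell $F'$ at a point $x'$ within $C_1\gamma R<R/2$ of its first point. Thus $x'\in B_{x_0}$ and $x'\notin F$. It follows that $F$ is a proper face of $F'$, so that

$$m_{F'}\ge s_{F'}/\theta>s_F/\theta=m.$$

Undoing the dilation in $T_{F'}$, we see that the original tuple is isometric to a tuple in $T_{F'}$. Lemma 2 now gives (3) without the negative term.

If $y\in W_F$ and $k\le|y|<k+1$ with $k$ large, two points of $y$ are within $C\exp(-ck^q)$ of each other. The set of such $y$ has measure at most $Ck^{md}\exp(-ck^q)$, which is summable in $k$. Hence $\omega(W_F)<\infty$. By (3), the set defining $V_F$ is contained in $W_F$. It is also open and nonempty, so $0<V_F<\infty$.

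Finally, suppose that the points of $y$ are distinct, and let $ay$ denote its dilation by $a>0$. The function $a\mapsto\det\Gamma(ay)$ is analytic and tends to 1 as $a\to\infty$, so it has countably many zeros. By Fubini's theorem, $\omega\{y:\det\Gamma(ay)=0\}=0$ for almost every $a$. Dilation multiplies $\omega$ by a constant, so this holds for $a=1$ as well. ∎

**Lemma 4.** *Let $m=m_F<\infty$. There is $a\in\mathbb R^m$ such that, for every $\sigma_0\in(0,1]$, the space $M$ contains at least $c\sigma_0^{-s_F}$ systems of balls $O_1,\ldots,O_m$ with the following properties. All the balls of all the systems are disjoint, and each has probability at least $c\sigma_0^d$. Within each system,*

$$\sum_{i,j=1}^ma_ia_j\exp\{-(\rho(x_i,x_j')/\sigma)^q\}\le-c(\sigma_0/\sigma)^q \tag{4}$$

*for all $\sigma\ge\sigma_0$ and all $x_i,x_i'\in O_i$.*

**Proof of Lemma 4.** By Schoenberg's theorem, there are points $z_1,\ldots,z_m\in T_F$ and a vector $a$ with $\sum_ia_i=0$ and $\sum_{i,j}a_ia_j\rho(z_i,z_j)^q>0$. The points are distinct because $m$ is minimal. By continuity, $\sum_{i,j}a_ia_j\rho(x_i,x_j')^q\ge c$ when $x_i$ and $x_i'$ range over sufficiently small disjoint balls about the $z_i$.

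Dilate these balls by $\gamma\sigma_0$, where $\gamma$ is a small constant. Since $|e^{-t}-1+t|\le t^2/2$ for $t\ge0$, the left side of (4) is at most

$$-c(\gamma\sigma_0/\sigma)^q+C(\gamma\sigma_0/\sigma)^{2q}.$$

This gives (4) when $\gamma$ is small. For a fixed $x_0\in F$ and small $\gamma$, the ball $B_{x_0}$ contains at least $c\sigma_0^{-s_F}$ disjoint translates of the dilated system along $\mathbb R^{s_F}$. The bound on the probabilities holds because $p$ is bounded below. ∎

**Proof of Theorem 1(a).** Replacing $\sigma_n$ by $\min(\sigma_n,1)$, we may assume that $\sigma_n\le1$. Choose $F$ with $m=m_F<\infty$ and $s_F=\theta m$, and apply Lemma 4 with $\sigma_0=\sigma_n$. By (4) with $x_i'=x_i$, it is enough that some system has an observation in each of its balls.

By passing to subsequences, we may assume that $n\sigma_n^d$ either tends to infinity or is bounded. In the first case, any one system is fully occupied with probability tending to one.

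In the second case, replace $n$ by an independent Poisson sample size with mean $n/2$, which is at most $n$ with probability tending to one. The systems are then occupied independently, each with probability at least $c(n\sigma_n^d)^m$. The probability that none is fully occupied is at most

$$\exp\{-c\sigma_n^{-s_F}(n\sigma_n^d)^m\}=\exp\{-c(n\sigma_n^{d-\theta})^m\}\to0 .\qquad∎$$

**Proof of Theorem 1(b) and (c).** If $\theta=0$, replace it by $\epsilon$ throughout this proof and regard no cell as critical. Write $\sigma=\sigma_n$ and $u_n=n\sigma^{d-\theta}\to u\in[0,\infty)$. Fix an integer $J>d/\theta$, and set

$$L=(\log n)^{2/q},\qquad r=L\sigma,\qquad\eta=n\exp(-L^q)=n^{1-\log n}.$$

Since $\sigma\le Cn^{-1/d}$, any positive power of $\sigma$ times any power of $L$ tends to zero.

*Step 1: the clusters that occur.* A cell $F$ can be covered by $Cr^{-s_F}$ balls of radius $r$. For fixed $j$, the expected number of sets of $j$ observations lying within $O(r)$ of a common point of $F$ is therefore at most

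$$Cr^{-s_F}(nr^d)^j\le CL^{jd}u_n^j\sigma^{j\theta-s_F}. \tag{5}$$

This tends to zero when $j=J$. It also tends to zero when $j\ge m_F$, unless $F$ is critical and $j=m_F$.

In that exceptional case, consider only the points $x\in F$ with $\ell(x)<\sqrt\sigma$. They can be covered by $C\sqrt\sigma\,r^{-s_F}$ balls of radius $r$. The bound (5) then gains a factor $\sqrt\sigma$ and again tends to zero.

Call a set of observations *small* if it has fewer than $J$ elements and diameter at most $Jr$. We distinguish two kinds of small sets:

- A small set is *harmless* if it is carried by some cell $F$ and has fewer than $m_F$ elements.
- A small set is *critical for $F$* if $F$ is critical, the set has $m_F$ elements, and it lies within $C_1Jr$ of a point $x\in F$ with $\ell(x)\ge\sqrt\sigma$.

By Lemma 1 and the preceding estimates, the expected number of small sets of neither kind tends to zero.

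For large $n$, a critical set lies in $B_x$, because $r/\sqrt\sigma\to0$. It is critical for only one cell. Indeed, critical cells with equal $m_F$ have equal dimension, and $B_x$ meets no other cell of that dimension.

Join two observations when their distance is at most $r$. A connected component with at least $J$ elements would contain $J$ observations of diameter at most $Jr$, which (5) excludes with probability tending to one. Also, the probability that two observations are closer than $n^{-3/d}$ is $O(1/n)$. Hence there is an event $\mathcal E_n$ of probability tending to one on which every component is small, every small set is harmless or critical, and all pairwise distances are at least $n^{-3/d}$.

*Step 2: the distribution of critical sets.* Let $F$ be critical and $m=m_F$. In the coordinates of $T_F$, an ordered critical tuple has a unique representation $(\xi+\sigma y_1,\ldots,\xi+\sigma y_m)$. Here $\xi\in F$ is the projection of its first point, and $y\in\Omega_F$ is its *shape*. Its kernel matrix is $\Gamma(y)$.

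The volume element is $\sigma^{md-s_F}d\xi\,d\omega(y)$, and $n^m\sigma^{md-s_F}=u_n^m$. The expected number of ordered critical tuples with shape in a measurable set $E$ is thus

$$\{1+o(1)\}\,u_n^m\int_F\int_E\mathbf 1_{D_n}(\xi,y)\prod_{i=1}^mp(\xi+\sigma y_i)\,d\omega(y)\,d\xi, \tag{6}$$

where $D_n$ is the set of pairs $(\xi,y)$ that represent critical tuples. This is at most $Cu_n^m\omega(E)$. Every fixed pair belongs to $D_n$ for large $n$, because $L\to\infty$ and $\sigma\to0$. If $\omega(E)<\infty$, dominated convergence shows that (6) tends to $u^m\omega(E)\int_Fp^m$.

*Step 3: positive definiteness.* At any bandwidth $\sigma'\le\sigma$, the matrix $K_{\sigma'}$ is the sum of a block diagonal matrix, with one block for each component, and a remainder of norm at most $\eta$.

Work on $\mathcal E_n$ with $n$ large. After division by $\sigma'$, all distances are at least $n^{-3/d}$. The lower bound in Lemma 2 for $j<J$ and the first term in (3) are therefore at least $n^{-C}$, which exceeds $2\eta$. It follows that every harmless block has smallest eigenvalue greater than $\eta$.

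The same is true of a critical block whose shape $y$ is outside $W_F$. Indeed, lowering the bandwidth decreases neither $\delta(y)$ nor $|y|$, so (3) gives the lower bound $c_1\delta(y)^{q(m-1)}/2>\eta$.

If $u=0$, then by (6) and Lemma 3 the expected number of critical sets with shape in $W_F$ tends to zero. This proves (b).

*Step 4: counting the negative eigenvalues.* Now let $u>0$. By Lemma 3,

$$\omega\big(W_F\cap\{y:\ |\lambda_{\min}(\Gamma(y))|\le\eta\}\big)\to0 .$$

In view of (6) and Step 3, we may shrink $\mathcal E_n$, keeping its probability tending to one, so that no critical set has its smallest eigenvalue in $[-\eta,\eta]$.

By Lemma 2, every proper subset of a critical set has smallest eigenvalue greater than $\eta$. By interlacing, the second smallest eigenvalue of a critical set also exceeds $\eta$. Weyl's inequality now shows that, on $\mathcal E_n$, the matrix $K_\sigma$ is nonsingular and has exactly one negative eigenvalue for each indefinite component.

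For an index set $\alpha$, let $I_\alpha$ indicate that the corresponding observations form a small set with an indefinite kernel matrix. Put $Z_n=\sum_\alpha I_\alpha$. We claim that on $\mathcal E_n$ the sets counted by $Z_n$ are exactly the indefinite components.

A set counted by $Z_n$ is not harmless, so it is critical. It is connected, since otherwise its matrix would differ by at most $\eta$ in norm from a block diagonal matrix whose eigenvalues exceed $\eta$. The component containing it is then indefinite, hence critical, and so has no indefinite proper subset. The set is therefore the whole component. The converse holds because every component is small.

*Step 5: the Poisson limit.* By Steps 1 and 2, $EZ_n\to\Lambda(u)$, and Lemma 3 shows that $0<\Lambda(u)<\infty$. Each $I_\alpha$ is independent of the family $\{I_\beta:\beta\cap\alpha=\emptyset\}$. By Theorem 1 of Arratia et al. (1989), the total variation distance between the law of $Z_n$ and the Poisson law with the same mean is at most $2(b_1+b_2)$, where

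$$b_1=\sum_{\alpha\cap\beta\ne\emptyset}EI_\alpha\,EI_\beta,\qquad b_2=\sum_{\alpha\cap\beta\ne\emptyset,\ \alpha\ne\beta}E(I_\alpha I_\beta).$$

Among the sets $\beta$ of a given size less than $J$, the fraction that meet a given $\alpha$ with $|\alpha|<J$ is at most $J^2/n$. By exchangeability, $b_1\le J^2(EZ_n)^2/n\to0$.

Suppose that $I_\alpha=I_\beta=1$ for two distinct overlapping sets. Their union is strictly larger than one of them, say $\alpha$. The set $\alpha$ is carried by a cell $F$, and $|\alpha|\ge m_F$ because its matrix is indefinite. The union therefore has $j$ elements with $m_F<j<2J$, all within $O(r)$ of a point of $F$. Each union arises from a bounded number of pairs, so (5) gives $b_2\to0$.

Thus $Z_n$ converges to the Poisson law with mean $\Lambda(u)$. Together with Step 4, this proves (c). ∎

**Proof of Corollary 1.** By Theorem 1(a), applied along subsequences, $n\sigma_n^{d-\theta}$ is bounded. Hence $n\sigma_n^d\le Cn^{-\theta/(d-\theta)}$. The probability that some observation is within $\sigma_nn^{c/q}$ of $X_0$ is at most $Cn\sigma_n^dn^{cd/q}$, which tends to zero for small $c$. ∎

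**Proof of Theorem 2.** If $F$ is not singular, Schoenberg's theorem gives $m_F=\infty$. Any three points of a metric space embed in the plane, so $m_F\ge4$ in all cases. It remains to show that $F$ is not singular when $m_F>4$.

In that case, dilation invariance and Schoenberg's theorem show that every four points of $T_F$ embed in a Euclidean space. Any two points $x,y$ of $T_F$ are joined by a shortest path. If $z$ is the point at fraction $t$ along it, then for every $w$,

$$(1-t)\rho(w,x)^2+t\rho(w,y)^2=\rho(w,z)^2+t(1-t)\rho(x,y)^2 .$$

By induction on the size of the support, every finitely supported probability measure $\mu$ has a point $z_\mu$ and a number $v_\mu$ such that

$$\int\rho(w,x)^2d\mu(x)=\rho(w,z_\mu)^2+v_\mu\quad\text{for all }w.$$

For two such measures, it follows that $\iint\rho^2\,d\mu\,d\nu=\rho(z_\mu,z_\nu)^2+v_\mu+v_\nu$. Consequently,

$$\iint\rho^2\,d(\mu-\nu)\,d(\mu-\nu)=-2\rho(z_\mu,z_\nu)^2\le0 .$$

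Every finitely supported signed measure of total mass zero is a multiple of some $\mu-\nu$. By Schoenberg's theorem, $T_F$ embeds in a Hilbert space.

We conclude that $\theta=s/4$ and that the critical cells are the singular cells of dimension $s$. The limit follows from Theorem 1 with $t=u^4$. ∎

**Proof of Theorem 3.** Near the image of a point with trivial stabilizer, $Q/G$ is isometric to a convex subset of $\mathbb R^d$. The singular set is therefore contained in the image of the fixed subspaces of the elements $g\ne1$. Each of these subspaces meets the interior of $Q$, since it contains the centroid. It suffices to show that an interior point with stabilizer $H\ne\{1\}$ is singular. The tangent cone there is $\mathbb R^d/H$.

Choose $z$ not fixed by $H$. The Voronoi cell of $z$ in its orbit shares a facet with the cell of some $hz\ne z$. Since $H$ contains no reflection, the fixed subspaces of its nontrivial elements have codimension at least two. We can thus choose a point $y$ on this facet with trivial stabilizer.

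The segments from $y$ to $z$ and from $y$ to $hz$ project to shortest paths with the same endpoints. These paths are distinct, because the projection is injective near $y$. Shortest paths in a Hilbert space are unique, so $\mathbb R^d/H$ does not embed in one. ∎

**Proof of Theorem 4.** For $\sigma\le1$ put $h=1+n\sigma^d$. We first establish two bounds that hold for all bandwidths at once.

The bound on the volumes of balls gives

$$\sup_x\int\exp\{-(\rho(x,z)/\sigma)^q\}\,p(z)\,dz\le C\sigma^d. \tag{7}$$

The sum of the off-diagonal entries of $K_\sigma$ therefore has mean at most $Cn^2\sigma^d$ and variance at most $C(n^2\sigma^d+n^3\sigma^{2d})$. Apply Chebyshev's inequality at the $O(\log n)$ dyadic bandwidths in $[n^{-1/d},1]$, each with failure probability $O(1/n)$. The entries increase with $\sigma$, so with probability tending to one,

$$\operatorname{tr}K_\sigma^2\le\sum_{i,j}(K_\sigma)_{ij}\le Cnh\quad\text{for all }\sigma\le1. \tag{8}$$

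Fix $t\ge1$. For each dyadic $\sigma_0\le1$ with $n\sigma_0^d\ge t$, take one system from Lemma 4, and let $n_i$ be the number of observations in $O_i$. Chebyshev's inequality and a geometric sum show that, with probability at least $1-C/t$, we have $n_i\ge cn\sigma_0^d$ for all these balls.

We pass from the balls to a test vector by cellwise weights, as Zhang (2023, proof of Corollary 1) does for the largest eigenvalue of a kernel matrix. Let $w$ have the entry $a_i/n_i$ at each observation in $O_i$, and zero elsewhere. Averaging (4) gives $w'K_\sigma w\le-c(\sigma_0/\sigma)^q$, while $\|w\|^2\le C/(n\sigma_0^d)$. Hence

$$\lambda_{\min}(K_\sigma)\le-cn\sigma_0^d(\sigma_0/\sigma)^q\quad\text{for all }\sigma\ge\sigma_0. \tag{9}$$

Choose $t$ so that $C/t<\epsilon/2$. Let $\Pi$ be the orthogonal projection that removes the mean of a vector. With probability tending to one, $\|\mathbf f\|^2\ge\|\Pi\mathbf f\|^2\ge cn$. We work on the event where this, (8) and (9) hold.

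Suppose that $K_\sigma+\tau I$ is positive definite, and write $\mathbf b=(I-S_{\sigma,\tau})\mathbf f=\tau(K_\sigma+\tau I)^{-1}\mathbf f$. For $\sigma\le1$, the Cauchy–Schwarz inequality, (8) and the boundedness of $f$ give

$$\|\mathbf b\|\ge\frac{\mathbf f'\mathbf b}{\|\mathbf f\|}\ge\frac{\tau\|\mathbf f\|^3}{\mathbf f'(K_\sigma+\tau I)\mathbf f}\ge\frac{\tau}{Ch+\tau}\|\mathbf f\|. \tag{10}$$

There are three cases.

*Case 1: $\sigma\le1$ and $n\sigma^d\ge2^dt$.* Apply (9) with a dyadic $\sigma_0\in(\sigma/2,\sigma]$. It gives $\tau\ge ch$, so (10) bounds the risk from below.

*Case 2: $\sigma\le1$ and $n\sigma^d<2^dt$.* Here $h$ is bounded in terms of $t$. If $\tau\ge1$, then (10) again suffices. Suppose that $\tau<1$. Since $\operatorname{tr}K_\sigma=n$, the eigenvalues that are at least $1/2$ have sum at least $n/2$. By (8) and the Cauchy–Schwarz inequality, there are at least $cn/h$ of them. Each gives an eigenvalue of $S_{\sigma,\tau}$ that is at least $1/3$. The variance term is therefore at least $cv/h$.

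*Case 3: $\sigma>1$.* By (9) with $\sigma_0=1$, we have $\tau\ge cn\sigma^{-q}$. Every entry of $K_\sigma$ is within $C\sigma^{-q}$ of 1, so $\|\Pi K_\sigma\|\le Cn\sigma^{-q}$. The identity $\mathbf f=\mathbf b+K_\sigma\mathbf b/\tau$ now gives $\|\Pi\mathbf f\|\le C\|\mathbf b\|$.

In each case, the risk is bounded below by a positive constant that does not depend on $n$, $\sigma$ or $\tau$. ∎

**Proof of Theorem 5.** We omit the subscript $n$ from $\sigma$ and $\tau$. The hypotheses imply that $n\sigma^d\to\infty$. By (8), the variance term is at most

$$\frac{v\operatorname{tr}K_\sigma^2}{n\tau^2}=O_P(n\sigma^d/\tau^2)=o_P(1).$$

For the bias, put $\kappa=\int_{\mathbb R^d}\exp(-\|x\|^q)dx$ and $U=K_\sigma/(\kappa n\sigma^d)$. Let $g$ be bounded and measurable, and let $\mathbf g$ be its vector of sample values. Given $X_1=x$, the first entry of $U\mathbf g$ has bounded mean and variance $O(1/(n\sigma^d))$, by (7). The mean tends to $p(x)g(x)$ at every Lebesgue point of $pg$ in a $d$-dimensional cell, hence almost everywhere. By dominated convergence,

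$$\frac1n\sum_{i=1}^n\big\{(U\mathbf g)_i-p(X_i)g(X_i)\big\}^2\to0\quad\text{in probability}. \tag{11}$$

Let $p_0=\min p>0$, and let $\Pi_0$ be the spectral projection of $U$ for the interval $(-\infty,p_0/2)$. Divide the range of $p$ into $k$ intervals of length at most $C/k$, and choose $p_j$ in the $j$th interval. Let $f_j$ equal $f$ where $p$ lies in that interval, and zero elsewhere. By (11),

$$\|\Pi_0\mathbf f_j\|\le\frac2{p_0}\|(U-p_jI)\mathbf f_j\|\le\frac Ck\|\mathbf f_j\|+o_P(\sqrt n).$$

The vectors $\mathbf f_j$ have disjoint supports, so summing over $j$ gives $\|\Pi_0\mathbf f\|\le Ck^{-1/2}\|\mathbf f\|+o_P(\sqrt n)$. Since $k$ is arbitrary, $\|\Pi_0\mathbf f\|=o_P(\sqrt n)$.

The matrix $I-S^+_{\sigma,\tau}$ has norm at most 1. On the range of $I-\Pi_0$, its norm is at most $C\tau/(n\sigma^d)$, which tends to zero. Thus $\|(I-S^+_{\sigma,\tau})\mathbf f\|=o_P(\sqrt n)$, and the bias term also tends to zero in probability. ∎

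## References

Andoni, A., Naor, A. and Neiman, O. (2018) Snowflake universality of Wasserstein spaces. *Annales Scientifiques de l'École Normale Supérieure*, **51**, 657–700.

Arratia, R., Goldstein, L. and Gordon, L. (1989) Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability*, **17**, 9–25.

Billera, L. J., Holmes, S. P. and Vogtmann, K. (2001) Geometry of the space of phylogenetic trees. *Advances in Applied Mathematics*, **27**, 733–767.

Bridson, M. R. and Haefliger, A. (1999) *Metric Spaces of Non-Positive Curvature*. Berlin: Springer.

Chen, Y., Garcia, E. K., Gupta, M. R., Rahimi, A. and Cazzanti, L. (2009) Similarity-based classification: concepts and algorithms. *Journal of Machine Learning Research*, **10**, 747–776.

Da Costa, N., Mostajeran, C. and Ortega, J.-P. (2023a) The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle. arXiv:2302.10623.

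Da Costa, N., Mostajeran, C., Ortega, J.-P. and Said, S. (2023b) Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. arXiv:2310.19270.

DeCoste, D. and Schölkopf, B. (2002) Training invariant support vector machines. *Machine Learning*, **46**, 161–190.

De Plaen, H., Fanuel, M. and Suykens, J. A. K. (2020) Wasserstein exponential kernels. In *International Joint Conference on Neural Networks*.

Feragen, A. and Hauberg, S. (2016) Open problem: kernel methods on manifolds and metric spaces. What is the probability of a positive definite geodesic exponential kernel? *Proceedings of Machine Learning Research*, **49**, 1647–1650.

Feragen, A., Lauze, F. and Hauberg, S. (2015) Geodesic exponential kernels: when curvature and linearity conflict. In *IEEE Conference on Computer Vision and Pattern Recognition*, 3032–3042.

Jain, B. J. and Obermayer, K. (2009) Structure spaces. *Journal of Machine Learning Research*, **10**, 2667–2714.

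Jayasumana, S., Hartley, R., Salzmann, M., Li, H. and Harandi, M. (2015) Kernel methods on Riemannian manifolds with Gaussian RBF kernels. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **37**, 2464–2477.

Li, S. (2023) Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite. arXiv:2303.06558.

Mixon, D. G. and Qaddura, Y. (2022) Injectivity, stability, and positive definiteness of max filtering. arXiv:2212.11156.

Penrose, M. (2003) *Random Geometric Graphs*. Oxford: Oxford University Press.

Schoenberg, I. J. (1938) Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, **44**, 522–536.

Silverman, B. and Brown, T. (1978) Short distances, flat triangles and Poisson limits. *Journal of Applied Probability*, **15**, 815–825.

Wilson, W. A. (1932) A relation between metric and Euclidean spaces. *American Journal of Mathematics*, **54**, 505–517.

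Zhang, H. (2023) Spatial process approximations: assessing their necessity. arXiv:2311.03201.
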